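\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}

\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cyc}{cyc}
\newcommand{\elltwo}[1]{\left\|{#1}\right\|_2}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{\ket{#1}\bra{#1}}
\newcommand{\braket}[2]{\langle #1|#2\rangle}

\title{{\bf The quantum Johnson-Lindenstrauss lemma via counting cycles}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Johnson-Lindenstrauss lemma~\cite{JL}, a Haar random unitary on
$\C^{d_1}$ followed by a rescaled projection onto
$O(\epsilon^{-2}\log n)$ coordinates is likely to preserve the lengths of
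$n$ given vectors up to a factor $1\pm\epsilon$. Sen~\cite{Sen} proved a
quantum version in which the unitary comes from an approximate $t$-design
and a measurement selects the block of coordinates. His proof starts from
concentration of the Haar measure and converts tail bounds into moment
bounds.

We give a short algebraic proof of Sen's theorem, for the same parameters
and with slightly better constants. It needs no prior concentration
result. We describe the failure event by one matrix, scaled so that the
traces of all its powers obey a common bound. The required moment
estimate is then the identity
$\sum_{\pi\in S_k}x^{\cyc(\pi)}=x(x+1)\cdots(x+k-1)$.
\end{abstract}

\section{Introduction}
The Johnson-Lindenstrauss lemma~\cite{JL} reduces the dimension of a
finite set of vectors by a random projection while nearly preserving its
Euclidean geometry. When the vectors are pure quantum states in
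$\C^{d_1}$, the natural analogue is to split the coordinates into blocks
of size $d_2$, apply a random unitary $U$, and measure which block the
state lies in. A Haar random $U$ is too expensive to sample or to apply.
Sen~\cite[Theorem~1]{Sen} showed that it is enough to draw $U$ from a
tensor product expander, a form of approximate $t$-design, with
$t=2^{-9}\epsilon^2d_2$. For $n$ given states and $d_2$ of order
$\epsilon^{-2}\log(nd_1/\delta)$, all but a $\delta$ fraction of the
unitaries make the outcome nearly uniform and preserve all inner products
to within $8\epsilon$, whatever the outcome.

The difficulty lies in bounding a high centred moment of
$\elltwo{\Pi Uv}^2$ for Haar random $U$, where $v$ is a unit vector and
$\Pi$ projects onto a block. Sen first gets tail bounds for
$\elltwo{\Pi Uv}$, from chi-square estimates for small deviations and from
Levy's lemma for large ones. A lemma of Low~\cite{Low} turns these into
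moment bounds for the length. A decomposition into shells, with a second
use of the tail bounds, then passes to the squared length.

We replace all of these steps by one observation. For a Haar random unit
vector $u$, the $k$th moment of $\bra{u}B\ket{u}$ is a sum over
permutations, in which each cycle contributes the trace of a power of $B$.
If we centre $\Pi$ and multiply it by $\epsilon/2$, every one of these
traces has modulus at most $\theta=\epsilon^2d_2/2$. So the moment is no
larger than if $B$ were a projection of `rank' $\theta$, and in that case
the sum is simply $\theta(\theta+1)\cdots(\theta+k-1)$. The failure event
becomes $|\bra{u}B\ket{u}|>2\theta/d_1$, and the factor $2$ gives an
exponentially small probability by Markov's inequality. Both tails are
handled at once.

It also helps to centre at the midpoint $1+\epsilon^2$ of the interval
$[(1-\epsilon)^2,(1+\epsilon)^2]$, rather than at the mean $1$. The
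permitted deviation is then exactly $2\epsilon$ on both sides, which is
what Sen's value of the expansion parameter calls for. (The Markov step
in~\cite{Sen} uses the threshold $2\epsilon$ around the mean, although the
lower tail begins at $2\epsilon-\epsilon^2$.) The same centring shortens
the passage from lengths to inner products.

\paragraph{Related work:}
Applying Markov's inequality to a high moment of a design is the method of
Low~\cite{Low}, following Bellare and Rompel~\cite{BR}. From
Sen~\cite{Sen} we keep the Cauchy-Schwarz comparison between the expander
and the Haar measure, and the use of a union bound and polarisation at the
end. The permutation formula is standard. Harrow's survey~\cite{Harrow}
derives it and uses uncentred moments to prove concentration bounds.

The closest argument to ours that we know is that of Brand\~ao,
Chemissany, Hunter-Jones, Kueng and Preskill~\cite[Section~7.8]{BCHKP}.
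They expand centred moments over permutations and bound a cycle of length
$\ell$ by $\elltwo{B}^{\ell}$, which bounds the whole sum by
$k!\elltwo{B}^k$. In the present problem that estimate is useful only for
$k=O(\epsilon\sqrt{d_2})$, and it would square the logarithm in $d_2$. Our
contribution is to rescale and bound every cycle by the same number, which
works up to $k$ of order $\epsilon^2d_2$.

There are also analytic routes to the Haar moment. One can integrate the
tail bounds of~\cite{DG} or~\cite[Lemma~3]{BHLSW}. Alternatively,
$\elltwo{\Pi u}^2$ has a beta distribution, and one can estimate the
solution of Skorski's recurrence~\cite{Skorski} for its centred moments.
In a similar spirit, the recent preprint~\cite[Appendix~A.3]{Synthesis}
bounds centred moments of projected norms by an identity derived from
rotational invariance, and transfers the bounds from a Haar orthogonal
matrix to a pseudorandom one. Our proof has no tail to integrate and no
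moment recurrence to estimate. Finally, Kumaran, Sajjan, Oh and
Kais~\cite{KSOK} analyse random projections from $2$-designs. Their
failure probability, of order $1/(\epsilon^2d_2)$, is too large for the
union bound needed here.

\section{Preliminaries}
\label{sec:preliminaries}
We write $\elltwo{\cdot}$ for the Euclidean norm of a vector and the
Frobenius norm of a matrix, $I$ for the identity matrix, and $a\pm b$ for
the set of numbers within distance $b$ of $a$. Throughout, $d_2<d_1$ are
positive integers, and $\Pi_j$, for $1\le j\le d_1/d_2$, is the coordinate
projection of $\C^{d_1}$ onto its $j$th block of size $d_2$.

\subsection{Unitary $t$-designs}
As in~\cite{Sen}, closeness to the Haar measure is expressed by the
following notion of Hastings and Harrow~\cite{HH}.
\begin{definition}[{\bf Tensor product expander}]
Consider a set of $s$ unitaries on $\C^d$, and let $\E^{\mathrm{TPE}}$
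denote the uniform average over it. The set is a $(d,s,\lambda,t)$-TPE if
every operator $M$ on $(\C^d)^{\otimes t}$ satisfies
\[
\elltwo{
\E^{\mathrm{TPE}}[U^{\otimes t}M(U^\dagger)^{\otimes t}]-
\E^{\mathrm{Haar}}[U^{\otimes t}M(U^\dagger)^{\otimes t}]
}\le\lambda\elltwo{M}.
\]
\end{definition}
Taking $M$ of the form $M'\otimes I$ shows that such a set is also a
$(d,s,\lambda,k)$-TPE for every positive integer $k\le t$. If $t$ is not
an integer, we read the definition with $\lfloor t\rfloor$ tensor factors.

\subsection{Moments of a random state}
Let $\cyc(\pi)$ be the number of cycles of a permutation $\pi\in S_k$,
fixed points included. We use two textbook identities (see
e.g.~\cite{Harrow}), and recall their proofs for completeness.
\begin{fact}
\label{fact:cycles}
For every real $x$ and positive integer $k$,
\begin{equation}
\label{eq:cycles}
\sum_{\pi\in S_k}x^{\cyc(\pi)}=x(x+1)\cdots(x+k-1).
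\end{equation}
For a Haar random unit vector $u\in\C^d$ and every $d\times d$ matrix $B$,
\begin{equation}
\label{eq:moment}
\E\left[\bra{u}B\ket{u}^k\right]=
\frac{1}{d(d+1)\cdots(d+k-1)}
\sum_{\pi\in S_k}\ \prod_{C\text{ cycle of }\pi}\Tr B^{|C|}.
\end{equation}
\end{fact}
\begin{proof}
Build a permutation by inserting $1,\ldots,k$ in turn. The element $l+1$
either starts a new cycle or is placed directly after one of the $l$
earlier elements. This contributes the factor $x+l$ in~\eqref{eq:cycles}.

Let $g\in\C^d$ have independent standard complex Gaussian entries. Then
$\E[\bar g_a^{\,m}g_a^{m'}]$ is $m!$ if $m=m'$ and $0$ otherwise. So
$\E[\prod_{l=1}^k\bar g_{a_l}g_{b_l}]$ is the number of $\pi\in S_k$ with
$b_l=a_{\pi(l)}$ for all $l$, and
\[
\E\left[\bra{g}B\ket{g}^k\right]
=\sum_{\pi\in S_k}\ \sum_{a_1,\ldots,a_k}\ \prod_{l=1}^kB_{a_la_{\pi(l)}}
=\sum_{\pi\in S_k}\ \prod_{C\text{ cycle of }\pi}\Tr B^{|C|}.
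\]
The direction of $g$ is Haar random and independent of its length, so the
left side equals $\E[\elltwo{g}^{2k}]\,\E[\bra{u}B\ket{u}^k]$. The case
$B=I$ and~\eqref{eq:cycles} give
$\E[\elltwo{g}^{2k}]=d(d+1)\cdots(d+k-1)$.
\end{proof}

\section{The quantum Johnson-Lindenstrauss transform}
\label{sec:qjl}
We begin with the statement for one vector and one block, which is proved
in Section~\ref{sec:qjlproof}.
\begin{proposition}
\label{prop:qjl}
Let $0<\epsilon<1$, and let $U$ be uniformly distributed on a
$(d_1,s,\lambda,t)$-TPE with
\begin{equation}
\label{eq:parameters}
t\le\frac{\epsilon^2d_2}{10},
\qquad
\lambda\le\left(\frac{4\epsilon^2d_2}{d_1^2}\right)^{t/2}e^{-t/2}.
\end{equation}
Then for every unit vector $v\in\C^{d_1}$ and every block $j$,
\[
\Pr_U\left[
\elltwo{\Pi_jUv}\notin(1\pm\epsilon)\sqrt{\frac{d_2}{d_1}}
\right]\le 6e^{-t/2}.
\]
\end{proposition}
The choice $t=2^{-9}\epsilon^2d_2$ gives~\cite[Proposition~1]{Sen}, with
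$6$ in place of $2^6$. No condition on $s$ is needed. We now deduce the
main theorem.

\begin{theorem}
\label{thm:qjl}
Let $v_1,\ldots,v_n\in\C^{d_1}$ be unit vectors and let
$0<\epsilon,\delta<1$. Let $U$ be uniformly distributed on a
$(d_1,s,\lambda,t)$-TPE satisfying~\eqref{eq:parameters} and
$t\ge2\ln(24n^2d_1/\delta)$. Denote by
$v_i(j,U):=\Pi_jUv_i/\elltwo{\Pi_jUv_i}$ the state left when the block
measurement of $Uv_i$ has outcome $j$. With probability at least
$1-\delta$, we have simultaneously for all $i,i'\in[n]$ and all blocks $j$
\[
\elltwo{\Pi_jUv_i}\in(1\pm\epsilon)\sqrt{\frac{d_2}{d_1}},
\qquad
\braket{v_i(j,U)}{v_{i'}(j,U)}\in\braket{v_i}{v_{i'}}\pm6\epsilon.
\]
\end{theorem}
For $t=2^{-9}\epsilon^2d_2$, the lower bound on $t$ holds as soon as $d_2$
reaches
$2^{10}\epsilon^{-2}\ln(24n^2d_1/\delta)
=O(\epsilon^{-2}\log\frac{nd_1}{\delta})$.
This case is~\cite[Theorem~1]{Sen}, with $6\epsilon$ in place of
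$8\epsilon$.

\begin{proof}
Let $\omega$ range over the fourth roots of unity. Consider the at most
$4n^2$ vectors $w=v_i+\omega v_{i'}$, which include the vectors $2v_i$.
Put $T_j:=\sqrt{d_1/d_2}\,\Pi_jU$ and $c:=1+\epsilon^2$, so that
$(1\pm\epsilon)^2=c\pm2\epsilon$. Apply Proposition~\ref{prop:qjl} to each
nonzero $w$, normalised, and to each block. Except with probability
$24n^2d_1e^{-t/2}\le\delta$,
\begin{equation}
\label{eq:lengths}
\left|\elltwo{T_jw}^2-c\elltwo{w}^2\right|\le2\epsilon\elltwo{w}^2
\qquad\text{for all these $w$ and all $j$.}
\end{equation}
The case $w=2v_i$ is the first claim.

For the second, write $x=v_i$, $y=v_{i'}$ and $T=T_j$. By the polarisation
identity
$\braket{x}{y}=\frac14\sum_\omega\bar\omega\elltwo{x+\omega y}^2$
and~\eqref{eq:lengths},
\[
|\braket{Tx}{Ty}-c\braket{x}{y}|
\le\frac{2\epsilon}{4}\sum_\omega\elltwo{x+\omega y}^2=4\epsilon.
\]
Now $\braket{Tx}{Ty}=rz$, where
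$r:=\elltwo{Tx}\elltwo{Ty}\in c\pm2\epsilon$ and
$z:=\braket{v_i(j,U)}{v_{i'}(j,U)}$. Since $c\ge1$ and $|z|\le1$,
\[
|z-\braket{x}{y}|\le|cz-c\braket{x}{y}|
\le|c-r|+|rz-c\braket{x}{y}|\le6\epsilon.
\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:qjl}}
\label{sec:qjlproof}
The claim is trivial for $t<2$. Otherwise let $k$ be the largest even
integer not exceeding $t$. Since $4d_2\le4(d_1-1)\le d_1^2$, the
hypotheses~\eqref{eq:parameters} remain true with $k$ in place of $t$. Set
\[
\theta:=\frac{\epsilon^2d_2}{2},
\qquad
B:=\frac{\epsilon}{2}\left(\Pi_j-(1+\epsilon^2)\frac{d_2}{d_1}I\right),
\qquad
f(U):=\bra{v}U^\dagger BU\ket{v}.
\]
The event in the proposition says that $\elltwo{\Pi_jUv}^2$ differs from
$(1+\epsilon^2)d_2/d_1$ by more than $2\epsilon d_2/d_1$. Equivalently,
$|f(U)|>2\theta/d_1$.

The Hermitian matrix $B$ has its eigenvalues in $[-1,1]$, and
\[
\Tr B=-\epsilon\theta,
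\qquad
\Tr B^2=\frac{\theta}{2}\left(1-(1-\epsilon^4)\frac{d_2}{d_1}\right)
\le\frac{\theta}{2}.
\]
As $|\Tr B^\ell|\le\Tr B^2$ for $\ell\ge2$, we get
$|\Tr B^\ell|\le\theta$ for \emph{every} $\ell\ge1$. Hence
Fact~\ref{fact:cycles}, applied to $u=Uv$, gives
\[
\E^{\mathrm{Haar}}[f(U)^k]
\le\frac{1}{d_1^k}\sum_{\pi\in S_k}\theta^{\cyc(\pi)}
\le\left(\frac{\theta+k}{d_1}\right)^k.
\]

Next, $f(U)^k=\Tr[B^{\otimes k}U^{\otimes k}M(U^\dagger)^{\otimes k}]$ for
$M:=(\ketbra{v})^{\otimes k}$, and $\elltwo{M}=1$. By Cauchy-Schwarz,
passing from the Haar measure to the TPE changes the expectation of
$f(U)^k$ by at most $\lambda\elltwo{B}^k\le\lambda(\theta/2)^{k/2}$. Since
$k$ is even, Markov's inequality yields
\[
\Pr_U\left[|f(U)|>\frac{2\theta}{d_1}\right]
\le\left(\frac{\theta+k}{2\theta}\right)^k
+\lambda\left(\frac{d_1^2}{4\epsilon^2d_2}\right)^{k/2}
\le\left(\frac35\right)^k+e^{-k/2}
\le6e^{-t/2}.
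\]
The middle step is~\eqref{eq:parameters}, whose first part reads
$k\le\theta/5$. The last step uses $3/5<e^{-1/2}$, $k>t-2$ and $2e<6$.
\qed

\paragraph{Remark:}
The statements in~\cite{Sen} also assume $\log s=O(d_2\log d_1)$, which
only serves to count random bits. A standard sampling argument shows that
this is compatible with~\eqref{eq:parameters}. For $t\ge1$, the value
$\lambda=d_1^{-t}$ is allowed there. The map
$M\mapsto U^{\otimes t}M(U^\dagger)^{\otimes t}$ is a unitary on a space
of dimension at most $d_1^{2t}$. Its average over $s$ independent Haar
samples therefore has expected squared Frobenius distance at most
$d_1^{2t}/s$ from its mean. So some set of $s=\lceil d_1^{4t}\rceil$
unitaries is a $(d_1,s,d_1^{-t},t)$-TPE. Implementing TPEs by small
circuits is a separate matter, for which we refer to~\cite{BHH,OSP}.

\end{document}
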